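\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\avgc}{\overline{C}}
\newcommand{\fside}{f_{\mathrm{side}}}
\newcommand{\fself}{f_{\mathrm{self}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{From Restricted Expert Advice to Hidden Feedback Graphs:\\ Symmetry Determines the Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandits with restricted expert advice amount to online learning with a changing feedback graph that is never revealed. The regret in that problem is logarithmic in the number $N$ of experts, although hidden graphs are known to be useless in general. We determine which hidden feedback, deterministic or random, can be exploited. Call the feedback $k$-symmetric if any set of at most $k$ experts is observed together with the same probability, whichever of them is played. For $k$-symmetric feedback of width at most $C$, a parameter that extends the independence number, we show that the minimax regret at every horizon $T$ is of order
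\[
\min\bigl\{T,\sqrt{CT\ln(eN/C)}\bigr\}+\min\bigl\{\rho T,\sqrt{\rho NT}\bigr\},\qquad \rho=\min\{1,C/k^2\}.
\]
We also characterize, within a factor $\ln N$, the long-run minimax regret of every feedback model in which the environment freely assigns experts to vertices. With many experts and bounded width, this regret is either asymptotic to $\sqrt{CT(\ln N)/2}$ or proportional to $\sqrt{NT}$. Among deterministic graphs, only those that arise from restricted advice improve on bandit feedback.
\end{abstract}

\section{Introduction}

In bandits with expert advice (Auer et al., 2002), $N$ experts recommend actions from a set of size $K$ in each of $T$ rounds. The learner observes only the loss of the action it plays, and competes with the best expert. For $N\ge K$, Kale (2014) bounded the regret by order $\sqrt{KT\ln(eN/K)}$. Cesa-Bianchi, Eldowa, Esposito, and Olkhovskaya (2024) noticed that this guarantee survives a severe restriction: the learner commits to an expert without seeing any advice, and afterwards hears only from the experts who supported the action that was played. They proved that the rate is optimal under this restriction. Ito (2024) obtained the same lower bound for learners who see all the advice after committing. Chase, Ito, and Mehalel (2025) obtained it for the standard protocol against an adaptive adversary.

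Restricted advice is a case of learning with feedback graphs (Mannor \& Shamir, 2011; Alon et al., 2017). The graph is a disjoint union of $K$ cliques, it changes in every round, and the learner sees only the neighbourhood of its own choice. From this angle, the logarithmic dependence on $N$ is surprising. Algorithms for feedback graphs divide each observed loss by the probability of observing it, and computing this probability normally requires the graph. Cohen, Hazan, and Koren (2016) showed that hidden graphs can force regret of order $\sqrt{NT}$, as with no side observations at all, even when their independence number is bounded. Positive results are known for i.i.d.\ losses (Cohen et al., 2016), for i.i.d.\ graphs (Esposito et al., 2022), and for Erd\H{o}s--R\'enyi graphs with unknown edge probabilities $r_t\ge(\ln T)/(2N-2)$ (Koc\'ak, Neu, \& Valko, 2016). To our knowledge, no criterion was available for deciding whether a given kind of hidden, adversarially changing feedback is useful.

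We give such a criterion and determine the resulting regret. The feedback is \emph{$k$-symmetric} if every set of at most $k$ experts is observed in its entirety with the same probability, whichever of its members is played. Every graph is $1$-symmetric, undirected graphs are $2$-symmetric, and restricted advice is $k$-symmetric for all $k$. Full symmetry is the condition known in statistics as coarsening at random (Heitjan \& Rubin, 1991; Gr\"unwald \& Halpern, 2003). Our second parameter, the \emph{width} $C$, extends the independence number of an undirected graph to random feedback.

Our first result (Theorem~\ref{thm:minimax}) is that the minimax regret over $k$-symmetric feedback of width at most $C\in[2,N]$ equals, up to universal constants and for all $N$ and $T$,
\[
\min\bigl\{T,\sqrt{CT\ln(eN/C)}\bigr\}+\min\bigl\{\rho T,\sqrt{\rho NT}\bigr\},\qquad \rho=\min\{1,C/k^2\}.
\]
Hiding the graph thus costs as much as playing an $N$-armed bandit for a fraction $\rho$ of the rounds. The lower bound of Cohen et al.\ (2016) corresponds to $k=1$, and the rate for restricted advice to $k=\infty$. The second term is already negligible when $k\ge\sqrt N$. One of our algorithms needs no knowledge of the widths, and it removes the condition on $r_t$ from the guarantee of Koc\'ak et al.\ (2016).

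Our second result concerns individual feedback models. A model is any known family of deterministic or random graphs, on whose vertices the environment places the experts anew in each round. We characterize its long-run minimax regret within a factor $\ln N$ by an extremal problem for polynomials of degree less than $k$ (Theorem~\ref{thm:instance}). With many experts the gap closes and a dichotomy appears (Theorem~\ref{thm:dichotomy}). A fully symmetric model of width $C$ has regret asymptotic to $\sqrt{CT(\ln N)/2}$. Any failure of symmetry gives regret of order $\sqrt{\gamma NT}$, for an explicit $\gamma>0$ that does not depend on $N$. For deterministic graphs the dichotomy holds at all $N$ and $T$ (Theorem~\ref{thm:graphs}): unless every graph is a disjoint union of cliques, the problem is as hard as an $N$-armed bandit.

The upper bounds approximate the inverse of the observed probability mass by a polynomial. Symmetry lets each expert repair the resulting bias in the rounds in which it is itself played. The main step of the lower bound for individual models shows that, in the limit of many experts, these polynomials give essentially the only unbiased estimators. Several ingredients are borrowed. The Tsallis regularizer and its tuning follow Kale (2014), Eldowa et al.\ (2023), and Cesa-Bianchi et al.\ (2024). A polynomial approximation of an inverse probability is implicit in geometric resampling (Neu \& Bart\'ok, 2013). Chebyshev polynomials and moment matching play analogous roles in Linial and Nisan (1990) and Wu and Yang (2019). The idea of concealing a good expert by correlating its losses with the graph is due to Cohen et al.\ (2016).

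\paragraph{Road map.}
Section~\ref{sec:prelim} defines the game, symmetry, and width. Section~\ref{sec:upper} constructs the estimators and proves the worst-case upper bounds, and Section~\ref{sec:instance} adapts them to a given model. Section~\ref{sec:lower} proves the worst-case lower bound. Section~\ref{sec:every} proves the lower bounds for individual models. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$, and $x_+=\max\{x,0\}$. The set of distributions on a finite set $W$ is $\Delta_W$, and $p(S)=\sum_{u\in S}p(u)$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants only.

\paragraph{Problem setting.}
A \emph{mechanism} on a finite set $W$ of \emph{sites} is a family $\mu=(\mu_u)_{u\in W}$, where $\mu_u$ is a distribution over the subsets of $W$ that contain $u$. We write $\pr_u$ and $\E_u$ when the set is drawn from $\mu_u$. For $p\in\Delta_W$, we write $\E_p$ when $u$ is first drawn from $p$. A directed graph with all self-loops is a mechanism, with $\mu_u$ concentrated on the out-neighbourhood of $u$.

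Let $V=[N]$, with $N\ge2$, be the set of experts. Before the game, the environment fixes loss vectors $y_1,\dots,y_T\in[0,1]^V$ and mechanisms $\mu^1,\dots,\mu^T$ on $V$. In round $t$ the learner picks $I_t\in V$, possibly at random, and a set $O_t$ is drawn from $\mu^t_{I_t}$. The learner observes $O_t$ and $(y_t(i))_{i\in O_t}$, and nothing else. Its regret is
\[
R_T=\E\sum_{t=1}^Ty_t(I_t)-\min_{i\in V}\sum_{t=1}^Ty_t(i).
\]
A \emph{feedback model} is a nonempty family $\cM$ of mechanisms, each on its own set of sites, that is known to the learner. For every round, the environment chooses some $\mu\in\cM$ with sites $W$ and a \emph{placement} $\tau\colon V\to W$. Then $\mu^t_i$ is the law of $\tau^{-1}(S)$ for $S\sim\mu_{\tau(i)}$. Several experts may share a site, and their losses may differ. We denote the minimax regret of this game by $R_T^*(\cM)$.

\paragraph{Symmetry and width.}
For $k\in\{1,2,\dots,\infty\}$, a mechanism is \emph{$k$-symmetric} if
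\[
\pr_u(D\subseteq S)=\pr_v(D\subseteq S)\qquad\text{whenever } u,v\in D\subseteq W\text{ and }|D|\le k.
\]
Its \emph{width} is
\[
C(\mu)=\sup_{p\in\Delta_W}\E_p\Bigl[\frac1{p(S)}\Bigr]\in[1,|W|].
\]
A placement preserves $k$-symmetry. It cannot increase the width, since the mass of $\tau^{-1}(S)$ under $p$ is the mass of $S$ under the image of $p$. The \emph{order} of $\cM$ is the largest $k\le\infty$ such that all its mechanisms are $k$-symmetric. We let $\cM_{k,C}$ be the model of all $k$-symmetric mechanisms of width at most $C$.

By inclusion--exclusion, $\mu$ is $\infty$-symmetric if and only if, for each set $S$, the probability $\mu_u(S)$ has the same value $\mu(S)$ for all $u\in S$. In that case
\begin{equation}\label{eq:car}
C(\mu)=\sum_{S\ne\emptyset}\mu(S),
\end{equation}
and every $p$ of full support attains the supremum. This quantity is one plus the chi-squared capacity (Eldowa et al., 2024) of the distributions $(\mu_u)_{u\in W}$.

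\paragraph{Examples.}
A graph is $2$-symmetric if and only if it is undirected, and then its width is its independence number (Mannor \& Shamir, 2011). It is $3$-symmetric if and only if it is a disjoint union of cliques, and then it is $\infty$-symmetric.

In restricted advice, let each expert draw an action from its recommendation, and group the experts by action. The learner can simulate which experts join its own group, so it faces a hidden union of at most $K$ cliques. Conversely, giving each clique two actions, of losses $0$ and $1$, turns a union of cliques with binary losses into an instance of restricted advice (Cesa-Bianchi et al., 2024).

In the Erd\H{o}s--R\'enyi mechanism of rate $r$ on $V$, each expert other than the chosen one is observed independently with probability $r$. Here $\mu(S)=r^{|S|-1}(1-r)^{N-|S|}$. The mechanism is therefore $\infty$-symmetric, and by \eqref{eq:car} its width is $(1-(1-r)^N)/r\le N\wedge(1/r)$, read as $N$ when $r=0$.

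\section{FTRL with Polynomial Importance Weights}\label{sec:upper}

Symmetry allows us to exchange the expert who observes with the expert who is observed.

\begin{lemma}\label{lem:exchange}
Let $\mu$ be a $k$-symmetric mechanism on $V$, and let $P(O)$ be a polynomial of degree at most $k-2$ in the variables $(\I\{j\in O\})_{j\in V}$. Then, for all $i,l\in V$,
\[
\E_l\bigl[\I\{i\in O\}P(O)\bigr]=\E_i\bigl[\I\{l\in O\}P(O)\bigr].
\]
If $k=\infty$, this holds for every function $P$.
\end{lemma}
\begin{proof}
For a monomial $P(O)=\I\{D\subseteq O\}$, the two sides are $\pr_l(D\cup\{i,l\}\subseteq O)$ and $\pr_i(D\cup\{i,l\}\subseteq O)$. These agree when $|D|\le k-2$. The last claim holds because every function of $O$ is a linear combination of monomials.
\end{proof}

Fix a loss vector $y$ and a distribution $p\in\Delta_V$ of full support, and draw $I\sim p$ and $O\sim\mu_I$. Split the experts into the dyadic layers $V_j=\{i:2^{-j-1}<p(i)\le2^{-j}\}$ for $j\ge0$; see Koc\'ak and Carpentier (2023) for a similar grouping. Let $\nu_j$ be uniform on $V_j$. Empty layers are ignored throughout. Given functions $h_0$ and $h_1$, define for $i\in V_j$
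\begin{align*}
\hy^{(0)}(i)&=y(i)\,\I\{i\in O\}\,\frac{1-h_0(p(O))}{p(O)},\\
\hy^{(1)}(i)&=y(i)\,\I\{i\in O,\ I\in V_j\}\,\frac{h_0(p(O))}{p(I)}\cdot\frac{1-h_1(\nu_j(O))}{|O\cap V_j|},\\
\hy^{(2)}(i)&=y(i)\,\I\{I=i\}\,\frac{h_0(p(O))\,h_1(\nu_j(O))}{p(i)}.
\end{align*}
All three can be computed without knowing $\mu$. The first is an approximate importance-weighted estimate. The second repairs part of its bias using the experts in the same layer, and the third repairs the rest using expert $i$ alone.

\begin{lemma}\label{lem:moments}
Let $\mu$ be $k$-symmetric. Let $h_0,h_1$ be polynomials with $h_0(0)=h_1(0)=1$ and $\deg h_0+\deg h_1\le k-1$, or arbitrary functions if $k=\infty$. Then
\begin{equation}\label{eq:mean}
\E\,\hy^{(0)}(i)=y(i)\bigl(1-\E_i\,h_0(p(O))\bigr),\qquad \E\bigl[\hy^{(0)}+\hy^{(1)}+\hy^{(2)}\bigr]=y.
\end{equation}
Moreover, for all $q\in(0,1)$ and all $j$,
\begin{align}
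\E\sum_{i\in V}p(i)^{2-q}\,\hy^{(0)}(i)^2&\le C(\mu)^q\qquad\text{if }0\le h_0\le1\text{ on }(0,1],\label{eq:v0}\\
\E\sum_{i\in V_j}p(i)^{2-q}\,\hy^{(1)}(i)^2&\le2^{1-j(1-q)}\,\E_{\nu_j}\Bigl[h_0(p(O))^2\,\frac{(1-h_1(\nu_j(O)))^2}{\nu_j(O)}\Bigr],\label{eq:v1}\\
\E\sum_{i\in V_j}p(i)^{3/2}\,\hy^{(2)}(i)^2&\le2^{-j/2}|V_j|\;\E_{\nu_j}\bigl[h_0(p(O))^2\,h_1(\nu_j(O))^2\bigr].\label{eq:v2}
\end{align}
\end{lemma}
\begin{proof}
Let $w_n(x)=(1-h_n(x))/x$. For finite $k$, each of $w_0(p(O))$ and $h_0(p(O))w_1(\nu_j(O))$ is either zero or a polynomial of degree at most $k-2$ in the indicators. Suppressing the arguments, Lemma~\ref{lem:exchange} gives, for $i\in V_j$,
\begin{align*}
\E\,\hy^{(0)}(i)&=y(i)\sum_lp(l)\,\E_l[\I\{i\in O\}w_0]=y(i)\,\E_i[p(O)w_0]=y(i)\,\E_i[1-h_0],\\
\E\,\hy^{(1)}(i)&=y(i)\sum_l\nu_j(l)\,\E_l[\I\{i\in O\}h_0w_1]=y(i)\,\E_i[h_0(1-h_1)].
\end{align*}
Since $\E\,\hy^{(2)}(i)=y(i)\,\E_i[h_0h_1]$, this proves \eqref{eq:mean}.

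For \eqref{eq:v0}, note that $\sum_{i\in O}p(i)^{2-q}\le p(O)^{2-q}$. The left side is therefore at most $\E_p[p(O)^{-q}]$, which is at most $C(\mu)^q$ by Jensen's inequality. The left side of \eqref{eq:v1} is at most
\[
\sum_{l\in V_j}\frac{2^{-j(2-q)}}{p(l)}\,\E_l\Bigl[\frac{h_0^2(1-h_1)^2}{|O\cap V_j|}\Bigr],
\]
and it remains to use $1/p(l)\le2^{j+1}$ and $|O\cap V_j|=|V_j|\nu_j(O)$. Finally, the left side of \eqref{eq:v2} is at most $\sum_{i\in V_j}p(i)^{1/2}\,\E_i[h_0^2h_1^2]$.
\end{proof}

When summing \eqref{eq:v2} over the layers, we use that
\begin{equation}\label{eq:layers}
\sum_j2^{-j/2}|V_j|\le\sum_{i\in V}\sqrt{2p(i)}\le\sqrt{2N}.
\end{equation}
For the worst-case bounds we take $h_0$ and $h_1$ to be Fej\'er kernels, defined for integers $d\ge1$ by $\phi_d(\sin^2\vartheta)=\sin^2(d\vartheta)/(d^2\sin^2\vartheta)$. Since $\cos2d\vartheta$ is a polynomial of degree $d$ in $\cos2\vartheta=1-2\sin^2\vartheta$, the function $\phi_d$ is a polynomial of degree $d-1$. It satisfies
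\begin{equation}\label{eq:fejer}
\phi_d(0)=1,\qquad0\le\phi_d(x)\le1\wedge\frac1{d^2x}\quad\text{for }x\in(0,1].
\end{equation}
We set $\phi_\infty=0$ on $(0,1]$. With $h_0=\phi_\infty$, the estimate $\hy^{(0)}$ uses the importance weights of EXP4, with the observed set in the role of the action.

The estimates are fed to follow-the-regularized-leader (FTRL). With regularizer $\Psi$, it draws $I_t$ from $p_t=\argmin_{p\in\Delta_V}\{\Psi(p)+\sum_{s<t}\langle p,\hy_s\rangle\}$. Its \emph{stability term} in round $t$ is the observable quantity
\[
\sigma_t=\sup_{p\in\Delta_V}\bigl\{\langle p_t-p,\hy_t\rangle-D_\Psi(p,p_t)\bigr\}\ge0,
\]
where $D_\Psi$ is the Bregman divergence. Let $\psi_q(p)=(1-\sum_ip(i)^q)/(1-q)$ be the negative Tsallis entropy. Its range over $\Delta_V$, that is, its maximum minus its minimum, is at most $N^{1-q}/(1-q)$. For $c\ge1$, set
\[
\lambda_c=3+(\ln(N/c))_+,\qquad q_c=1-\frac1{\lambda_c},\qquad\Lambda_c=\sqrt{cT\lambda_c},\qquad\Psi_c=\frac{Tc^{q_c}}{\Lambda_c}\,\psi_{q_c}.
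\]
Then $q_c\ge2/3$. Since $(N/c)^{1-q_c}\le e$, the range of $\Psi_c$ is at most $e\Lambda_c$.

Let $C_t=C(\mu^t)$ and $\avgc=\frac1T\sum_tC_t$. The learner never observes $C_t$, so Algorithm~\ref{alg:main} bases its restarts on the stability terms.

\begin{algorithm}[t]
\caption{FTRL with polynomial importance weights and restarts}\label{alg:main}
\begin{algorithmic}
\State \textbf{input:} $k\in\{1,2,\dots,\infty\}$
\State \textbf{initialization:} $c\gets1$, $t_0\gets1$
\For{$t=1,\dots,T$}
\State $p_t\gets\argmin_{p\in\Delta_V}\Psi_c(p)+\sum_{s=t_0}^{t-1}\langle p,\hy_s\rangle$
\State draw $I_t\sim p_t$, and observe $O_t$ and the losses in it
\State $\hy_t(i)\gets y_t(i)\,\I\{i\in O_t\}\,\bigl(1-\phi_k(p_t(O_t))\bigr)/p_t(O_t)$ for all $i\in V$
\If{$\sum_{s=t_0}^t\sigma_s>\Lambda_c$}
\State $c\gets2c$, $t_0\gets t+1$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
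If $\mu^1,\dots,\mu^T$ are $k$-symmetric, then Algorithm~\ref{alg:main} satisfies
\[
R_T\lesssim\sqrt{\avgc\,T\ln(eN/\avgc)}+\frac{\avgc\,T}{k^2}.
\]
\end{theorem}
\begin{proof}
Let $e^*$ be the point mass at a best expert. By \eqref{eq:mean}, applied with $h_1=1$, the conditional mean of $\hy_t$ is at most $y_t$ in every coordinate. By \eqref{eq:fejer}, the $p_t$-average of the difference is at most $\E_{p_t}\phi_k(p_t(O_t))\le C_t/k^2$. Hence
\[
R_T\le\E\sum_{t=1}^T\langle p_t-e^*,\hy_t\rangle+\frac{\avgc\,T}{k^2}.
\]
Call epoch $c$ the set of rounds played with parameter $c$. The estimates are nonnegative, so $\sigma_t\le\langle p_t,\hy_t\rangle\le1$. By Lemma~\ref{lem:ftrl}, epoch $c$ therefore contributes at most $e\Lambda_c+\Lambda_c+1\le5\Lambda_c$ to the sum above.

By Lemma~\ref{lem:ftrl}, \eqref{eq:v0}, and Jensen's inequality, the expected sum of the stability terms in epoch $c$ is at most
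\[
\frac{\Lambda_c}{2q_cTc^{q_c}}\sum_{t=1}^TC_t^{q_c}\le\Lambda_c\,(\avgc/c)^{q_c}.
\]
For $c\ge\avgc$, Markov's inequality now shows that epoch $2c$ is reached with probability at most $(\avgc/c)^{2/3}$. Let $c_0$ be the smallest power of two that is at least $\avgc$. Since $5/4\le\Lambda_{2c}/\Lambda_c\le\sqrt2$ for all $c\ge1$, we obtain
\[
\E\sum_{t=1}^T\langle p_t-e^*,\hy_t\rangle\le5\Lambda_{c_0}\sum_{n\ge0}\Bigl((4/5)^n+2^{(n+1)/2}\,2^{-2n/3}\Bigr)\lesssim\Lambda_{c_0}\le\sqrt2\,\Lambda_{\avgc}.\qedhere
\]
\end{proof}

For Erd\H{o}s--R\'enyi feedback with arbitrary unknown rates $r_t\in[0,1]$, the theorem applies with $k=\infty$ and $C_t\le N\wedge(1/r_t)$. This gives the bound of order $\sqrt{\sum_t(1/r_t)\ln N}$ of Koc\'ak et al.\ (2016) with no condition on the rates, and the regret never exceeds order $\sqrt{NT}$.

For finite $k$ and long horizons, it is better to remove the bias.

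\begin{theorem}\label{thm:corrected}
Let $k<\infty$, $1\le C\le N$, and $d=\lceil k/2\rceil$. Run FTRL with the regularizer $\Psi_C+(\sqrt{CT}/d)\,\psi_{1/2}$ and the estimates $\hy^{(0)}+\hy^{(1)}+\hy^{(2)}$, where $h_0=h_1=\phi_d$. In the model $\cM_{k,C}$, this algorithm satisfies
\[
R_T\lesssim\sqrt{CT\ln(eN/C)}+\frac{\sqrt{CNT}}k.
\]
\end{theorem}
\begin{proof}
The estimates are nonnegative, and they are unbiased because $2(d-1)\le k-1$. When the chosen expert lies in $V_j$, we have $p(O)>2^{-j-1}$ and hence $h_0(p(O))^2\le1\wedge(2^{j+1}/d^2)$. So in every round, \eqref{eq:v1} with $q=1/2$ gives
\[
\E\sum_ip(i)^{3/2}\,\hy^{(1)}(i)^2\le2C\sum_{j\ge0}2^{-j/2}\Bigl(1\wedge\frac{2^{j+1}}{d^2}\Bigr)\lesssim\frac Cd.
\]
By \eqref{eq:fejer}, $\E_{\nu_j}[h_1(\nu_j(O))^2]\le C/d^2$. Hence \eqref{eq:v2} and \eqref{eq:layers} give
\[
\E\sum_ip(i)^{3/2}\,\hy^{(2)}(i)^2\le\frac{\sqrt{2N}\,C}{d^2}.
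\]
Apply Lemma~\ref{lem:ftrl} and the inequality $\hy(i)^2\le3\sum_n\hy^{(n)}(i)^2$. Bound the second derivative of the regularizer from below by that of $\Psi_C$ for $n=0$, and by that of the other summand for $n=1,2$. Together with \eqref{eq:v0}, this yields
\[
R_T\lesssim\Lambda_C+\frac{\sqrt{CNT}}d+\frac{dT}{\sqrt{CT}}\Bigl(\frac Cd+\frac{\sqrt N\,C}{d^2}\Bigr)\lesssim\Lambda_C+\frac{\sqrt{CNT}}k.\qedhere
\]
\end{proof}

\section{An Instance-Based Regret Bound}\label{sec:instance}

For a given model, the polynomial can be fitted to the observed masses that actually occur. Let $\cM$ have order $k$, and let $\cP_k$ be the set of real polynomials $h$ of degree less than $k$ with $h(0)=1$. Define
\[
A(h)=\sup_{\mu\in\cM}\,\sup_p\,\E_p\Bigl[\frac{(1-h(p(S)))^2}{p(S)}\Bigr],\qquad B(h)=\sup_{\mu\in\cM}\,\sup_p\,\E_p\bigl[h(p(S))^2\bigr],
\]
where $p$ ranges over the distributions on the sites of $\mu$. Both are finite, since the integrands are polynomials in $p(S)$. They measure the variance due to side observations and to direct observations, respectively. The complexity of the model with $N$ experts is
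\[
\kappa_N=\inf_{h\in\cP_k}\bigl\{A(h)+N\,B(h)\bigr\}.
\]
Taking $h=1$ shows that $\kappa_N\le N$, with equality when $k=1$. Taking $p$ to be a point mass shows that $\kappa_N\ge\min_z\{(1-z)^2+Nz^2\}\ge2/3$.

\begin{theorem}\label{thm:instance-upper}
Let $\cM$ have order $k$. For every $h\in\cP_k$, with $\|h\|=\max_{[0,1]}|h|$,
\begin{equation}\label{eq:instance-upper}
R_T^*(\cM)\lesssim\sqrt{A(h)\,T}\,\ln N+\sqrt{B(h)\,NT}+\|h\|\,N\ln(eT).
\end{equation}
If $k=\infty$ and $C=\sup_{\mu\in\cM}C(\mu)<\infty$, then
\begin{equation}\label{eq:sharp-upper}
\limsup_{T\to\infty}\frac{R_T^*(\cM)}{\sqrt T}\le\sqrt{\frac{C\ln N}2}.
\end{equation}
\end{theorem}
\begin{proof}
The estimates used here can be negative. We therefore add a multiple of the barrier $\psi_0(p)=-\sum_i\ln p(i)$ to the regularizer, following Bubeck, Cohen, and Li (2018). We compare with $(1-1/T)e^*+p_1/T$, where $p_1$ is uniform. This changes the regret by at most $1$, and the value of $\psi_0$ at this point exceeds $\psi_0(p_1)$ by at most $N\ln T$.

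For \eqref{eq:instance-upper}, take $h_0=1$ and $h_1=h$. Then $\hy=\hy^{(1)}+\hy^{(2)}$ is unbiased, and $|p(i)\hy(i)|\le2\|1-h\|+\|h\|\le5\|h\|$. Let $q=1-1/(3+\ln N)$. By \eqref{eq:v1}, \eqref{eq:v2}, and \eqref{eq:layers}, in every round
\[
\E\sum_ip(i)^{2-q}\,\hy^{(1)}(i)^2\lesssim A(h)\ln N,\qquad\E\sum_ip(i)^{3/2}\,\hy^{(2)}(i)^2\lesssim B(h)\sqrt N.
\]
Use the regularizer $\sqrt{A(h)T}\,\psi_q+\sqrt{B(h)T}\,\psi_{1/2}+10\|h\|\,\psi_0$, and apply Lemma~\ref{lem:ftrl} with $\theta=1/2$. The range of the first summand and the total stability due to $\hy^{(1)}$ are both $\lesssim\sqrt{A(h)T}\ln N$. The range of the second summand and the total stability due to $\hy^{(2)}$ are both $\lesssim\sqrt{B(h)NT}$. If $A(h)$ or $B(h)$ is zero, the corresponding estimate vanishes and contributes nothing. This proves \eqref{eq:instance-upper}.

For \eqref{eq:sharp-upper}, use $\hy(i)=(y(i)-\frac12)\I\{i\in O\}/p(O)$. By Lemma~\ref{lem:exchange}, its mean is $y(i)-\frac12$. Moreover, $p(i)\hy(i)\ge-\frac12$ and $\E\sum_ip(i)\hy(i)^2\le C/4$. With the regularizer $\eta^{-1}\sum_ip(i)\ln p(i)+T^{1/4}\psi_0$ and $\theta=T^{-1/4}/2$, Lemma~\ref{lem:ftrl} gives
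\[
R_T\le\frac{\ln N}\eta+\frac{\eta\,CT}{8(1-\theta)^2}+NT^{1/4}\ln T+1.
\]
Now choose $\eta=\sqrt{8\ln N/(CT)}$.
\end{proof}

\section{A Lower Bound for Hidden Feedback via a Planted Expert}\label{sec:lower}

All our lower bounds tilt the losses of one expert by an amount $F(i)$ that is correlated with the mechanism. In the next lemma, $g$ measures the advantage of this expert. The numbers $a$ and $b$ measure how much of the tilt is visible from the other experts and from the expert itself.

\begin{lemma}\label{lem:plant}
Let $(\mu,F)$ be a finitely supported random pair, where $\mu$ is a mechanism on $V$ allowed by $\cM$ and $F\in[-1,1]^V$. Let $g,a,b\ge0$ be such that, for all distinct $i,l\in V$, we have $\E F(i)\ge g$ and
\[
\E\bigl[\I\{i\in O\}\,\E[F(i)\mid O]^2\bigr]\le
\begin{cases}a&\text{when }O\sim\mu_l,\\ b&\text{when }O\sim\mu_i.\end{cases}
\]
Then, for all $\epsilon,\delta\in(0,1)$ and $s\in(1,2]$,
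\begin{equation}\label{eq:plant}
R_T^*(\cM)\ge\frac{\epsilon gT}2\,(1-\delta)\Biggl(1-\biggl[\frac1{\delta N}\exp\Bigl(\frac{s\,\epsilon^2T(a+\delta b)}{2(1-\epsilon^2)}\Bigr)\biggr]^{1-1/s}\Biggr).
\end{equation}
In particular,
\begin{equation}\label{eq:plant-simple}
R_T^*(\cM)\ge\frac g{250}\,\min\biggl\{T,\sqrt{\frac T{a+b/N}}\biggr\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix a learner, and draw an independent copy of $(\mu,F)$ for each round. Under the law $Q_0$, all losses are independent fair bits. The law $Q_i$ differs only in that the loss of expert $i$ has conditional mean $(1-\epsilon F(i))/2$. Let $T_i$ be the number of rounds in which $i$ is played. The draws of round $t$ are independent of $I_t$, so the expected regret under $Q_i$ is at least
\[
\frac{\epsilon g}2\,\E_{Q_i}[T-T_i]\ge\frac{\epsilon gT}2(1-\delta)\bigl(1-Q_i(T_i>\delta T)\bigr).
\]
Given the chosen expert, the likelihood ratio of one observation under $Q_i$ against $Q_0$ is $1+Z\,(1-2y(i))$, where $Z=\epsilon\,\I\{i\in O\}\,\E[F(i)\mid O]$. Under $Q_0$, the factor $1-2y(i)$ is a fair sign independent of $O$. For $s\in(1,2]$ and $n\ge1$ we have $0\le\binom s{2n}\le\binom s2$, and therefore
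\[
\frac{(1+Z)^s+(1-Z)^s}2=\sum_{n\ge0}\binom s{2n}Z^{2n}\le1+\binom s2\frac{Z^2}{1-\epsilon^2}.
\]
Also, $\E Z^2$ is at most $\epsilon^2b$ if $i$ is chosen, and at most $\epsilon^2a$ otherwise.

Stop the game if the learner chooses $i$ for the $(\lfloor\delta T\rfloor+1)$-th time, just before the feedback is given. The stopped history determines whether $T_i>\delta T$. It contains at most $T$ observations, of which at most $\delta T$ come from playing $i$. By iterated conditioning, its likelihood ratio $L_i$ satisfies
\[
\E_{Q_0}L_i^s\le\exp\Bigl(\binom s2\frac{\epsilon^2T(a+\delta b)}{1-\epsilon^2}\Bigr).
\]
H\"older's inequality gives $Q_i(T_i>\delta T)\le(\E_{Q_0}L_i^s)^{1/s}\,Q_0(T_i>\delta T)^{1-1/s}$. Average over $i$, using concavity and $\sum_iQ_0(T_i>\delta T)\le1/\delta$, to obtain \eqref{eq:plant}.

For \eqref{eq:plant-simple}, take $s=2$, $\delta=3/(2N)$, and $\epsilon=\frac14\min\{1,(T(a+b/N))^{-1/2}\}$. Then $1-\delta\ge1/4$, the argument of the exponential is at most $1/10$, and the last factor of \eqref{eq:plant} exceeds $0.14$.
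\end{proof}

\begin{theorem}\label{thm:minimax}
For all $T\ge1$, $2\le C\le N$, and $k\in\{1,2,\dots,\infty\}$, with $\rho=1\wedge(C/k^2)$,
\[
R_T^*(\cM_{k,C})\asymp\min\Bigl\{T,\sqrt{CT\ln(eN/C)}\Bigr\}+\min\Bigl\{\rho T,\sqrt{\rho NT}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Any learner has regret at most $T$, and ignoring the side observations gives regret $\lesssim\sqrt{NT}$ (Audibert \& Bubeck, 2009). Together with Theorems~\ref{thm:adaptive} and~\ref{thm:corrected}, this proves the upper bound, since $x\ln(eN/x)$ increases on $[1,N]$. We prove the two terms of the lower bound separately.

\emph{The first term.} For large $T$ this is the bound of Chen, He, and Zhang (2024) for disjoint cliques; here is a short proof for all $T$. Let $K\in[N]$, assign the experts independently and uniformly to $K$ cliques, and set $F=1$. Lemma~\ref{lem:plant} applies with $g=b=1$ and $a=1/K$. We claim that
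\begin{equation}\label{eq:cliques}
R_T^*\gtrsim\min\Bigl\{T,\sqrt{KT\ln(eN/K)}\Bigr\}.
\end{equation}
If $N<16K$, this follows from \eqref{eq:plant-simple}. Otherwise, apply \eqref{eq:plant} with $s=2$, $\delta=1/(2K)$, and $\epsilon=\frac12\min\{1,\sqrt{K\ln(N/K)/T}\}$. The expression in square brackets is then at most $2\sqrt{K/N}\le1/2$, which proves the claim. Now take $K=\lfloor C\rfloor$.

\emph{The second term.} Assume $k<\infty$, and let $x_0=1/(4k^2)$. By the Markov brothers' inequality, a polynomial $P$ of degree less than $k$ satisfies $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$. It follows that $|P(0)|\le\max_{[0,1]}|P|\le2\max_{[x_0,1]}|P|$. By the separating hyperplane theorem, the functional $P\mapsto P(0)/2$ lies in the convex hull, which is compact, of the functionals $P\mapsto\pm P(x)$ with $x\in[x_0,1]$. So there are finitely many points $x_1,x_2,\dots\in[x_0,1]$ and reals $c_1,c_2,\dots$ such that
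\begin{equation}\label{eq:quadrature}
\sum_j|c_j|\le2,\qquad\sum_jc_j=1,\qquad\sum_jc_jx_j^n=0\quad\text{for }1\le n\le k-1.
\end{equation}
Let $\bar c=\sum_j(c_j)_+\in[1,3/2]$ and $r=\rho/16$. Split the experts into two teams by independent fair signs $\zeta(i)$. Let $\mu'$ be the mechanism in which expert $i$ observes
\begin{itemize}
\item all experts, with probability $1-r\bar c$;
\item an Erd\H{o}s--R\'enyi set of rate $x_j$, with probability $r\,(\zeta(i)c_j)_+$, for each $j$;
\item its own team, with probability $r\,\I\{\zeta(i)=-1\}$.
\end{itemize}
These probabilities sum to one for either sign, because $\sum_jc_j=1$.

This mechanism is $k$-symmetric. Indeed, let $i,l\in D$ with $|D|\le k$. If $\zeta(i)=\zeta(l)$, the two experts observe all of $D$ with the same probability. If $\zeta(i)=1$ and $\zeta(l)=-1$, no team contains $D$, and the two probabilities differ by $r\sum_jc_jx_j^{|D|-1}$, which vanishes by \eqref{eq:quadrature}. Bounding the three options separately also gives
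\[
C(\mu')\le(1-r\bar c)+r\sum_j\frac{|c_j|}{x_j}+r\le1+8k^2r\le C.
\]
Let $\mu''$ be the mechanism in which each expert always observes its own team. It is $\infty$-symmetric and has width at most $2$.

Set $g=r/(2+r)$. Let $(\mu,F)$ equal $(\mu'',1)$ with probability $g$, and $(\mu',\zeta)$ otherwise. Then $\E F(i)=g$. Let $O\sim\mu_l$ with $l\ne i$, and fix a set $o$ that contains $i$ and $l$. The first two options of $\mu'_l$ do not involve $\zeta(i)$, so they contribute nothing to $\E[F(i)\I\{O=o\}]$. The third option and $\mu''$ give
\[
\E[F(i)\,\I\{O=o\}]=-(1-g)\,r\,2^{-N}+g\,2^{1-N}=0.
\]
Thus we may take $a=0$. Now let $O\sim\mu_i$, and let $E$ be the event that $\mu'$ and its first option are used. This event is independent of $\zeta$, and on it $O=V$ and $F(i)=\zeta(i)$. Conditioning additionally on $\I\{E\}$ and applying Jensen's inequality gives $\E[\E[F(i)\mid O]^2]\le1-\pr(E)\le g+r\bar c\le2r$. With $b=2r$, \eqref{eq:plant-simple} yields $R_T^*(\cM_{k,C})\gtrsim\min\{\rho T,\sqrt{\rho NT}\}$.
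\end{proof}

For $k\ge2$, the second term is due entirely to the mechanism being hidden. If the mechanism were revealed after each round, the learner could divide each observed loss by its observation probability $P_i=\E_i[p(O)]\ge p(i)$. Since $\sum_ip(i)^{2-q}/P_i\le\sum_ip(i)P_i^{-q}\le C^q$ by Jensen's inequality, FTRL with $\Psi_C$ would then attain the first term alone.

\section{A Lower Bound for Every Feedback Model}\label{sec:every}

Fix a model $\cM$ of order $k$. A \emph{configuration} is a pair $x=(\mu,p)$, where $\mu\in\cM$ and $p$ is a distribution with rational entries on the sites of $\mu$. Given a finitely supported distribution $\pi$ over configurations, draw
\[
x=(\mu,p)\sim\pi,\qquad U,U'\sim p\ \text{ independently},\qquad S\sim\mu_U,
\]
and let $m=p(S)>0$ be the observed mass. For a real function $f$ of a configuration and a site, set
\[
\fside(m)=\frac{\E[f(x,U')\,\I\{U'\in S\}\mid m]}m,\qquad\fself(m)=\E[f(x,U)\mid m].
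\]

\begin{lemma}\label{lem:config}
If $|f|\le1$, then for every $N$ the hypotheses of Lemma~\ref{lem:plant} can be met with
\[
g=\E f(x,U),\qquad a=\E[m\,\fside(m)^2],\qquad b=\E[\fself(m)^2],
\]
provided that $g\ge0$.
\end{lemma}
\begin{proof}
Draw $x\sim\pi$, place the experts independently according to $p$, and set $F(i)=f(x,\tau(i))$. Suppose that $l$ is played, with $U=\tau(l)$. Given $(x,U,S)$, every other expert lies in $O$ independently with probability $m$. Hence, for a set $o$ that contains $l$ and some $i\ne l$,
\[
\E[F(i)\,\I\{O=o\}\mid m]=m\fside(m)\cdot m^{|o|-2}(1-m)^{N-|o|}=\fside(m)\,\pr(O=o\mid m).
\]
So $\E[F(i)\mid O,m]=\fside(m)$ on $\{i\in O\}$. In the same way, $\E[F(l)\mid O,m]=\fself(m)$. By Jensen's inequality, dropping $m$ from the conditioning can only decrease the second moments.
\end{proof}

For deterministic graphs, two explicit choices of $f$ suffice.

\begin{theorem}\label{thm:graphs}
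Let $\cM$ be a family of directed graphs with all self-loops, and let $N\ge2$ and $T\ge1$ be arbitrary. If some graph in $\cM$ is not a disjoint union of cliques, then
\[
R_T^*(\cM)\asymp\min\bigl\{T,\sqrt{NT}\bigr\}.
\]
Otherwise $R_T^*(\cM)\asymp\min\{T,\sqrt{KT\ln(eN/K)}\}$, where $K$ is the supremum of the number of cliques, capped at $N$.
\end{theorem}
\begin{proof}
The second case follows from Theorem~\ref{thm:adaptive} and \eqref{eq:cliques}. In the first case only the lower bound needs a proof. Some graph has either a one-way edge or an induced undirected path on three vertices. Let $\pi$ give probability $1/2$ to a configuration $x_1$ concentrated on one vertex, and probability $1/2$ to the configuration $x_2$ that is uniform on this edge or path.

For an edge $u\to v$ without its reverse, let $f(x_2,u)=1$, $f(x_2,v)=0$, and $f(x_1,\cdot)=-1/4$. A set of mass $1/2$ contains $v$ but not $u$, so $\fside(1/2)=0$. Also, $\fside(1)$ is proportional to $-\frac14+\frac12\cdot\frac12=0$. Thus $a=0$, while $g=1/8$.

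For a path, let $f(x_2,\cdot)$ equal $1$ at the two ends and $-1$ in the middle, and let $f(x_1,\cdot)=-1/9$. A set of mass $2/3$ contains one end and the middle, so $\fside(2/3)=0$. Also, $\fside(1)$ is proportional to $-\frac19+\frac13\cdot\frac13=0$. Thus $a=0$, while $g=1/9$.

In both cases $b\le1$, and \eqref{eq:plant-simple} concludes the proof.
\end{proof}

For a general model we find $f$ by duality. Given functions $w,h$ on $(0,1]$, a configuration $x=(\mu,p)$, and a site $v$ with $p(v)>0$, define
\[
\Gamma(w,h)(x,v)=\E_p\bigl[\I\{v\in S\}\,w(p(S))\bigr]+\E_v\bigl[h(p(S))\bigr].
\]
We call $(w,h)$ \emph{unbiased on $x$} if this equals $1$ for all such $v$. The function $w$ plays the role of the weight given to side observations, and $h$ that of the weight given to direct ones. The definitions imply that
\begin{equation}\label{eq:adjoint}
\E\bigl[f(x,U')\,\Gamma(w,h)(x,U')\bigr]=\E\bigl[m\,\fside(m)\,w(m)+\fself(m)\,h(m)\bigr].
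\end{equation}
The next lemma shows that unbiased pairs must be polynomial. Call $\cM$ \emph{trivial} if its mechanisms always reveal all sites. In that case $k=\infty$ and $m$ is always $1$.

\begin{lemma}\label{lem:rigid}
Let $M$ be a positive integer, with $M=1$ if $k=1$ or $\cM$ is trivial, and let $\cQ=\{1/M,2/M,\dots,1\}$. There is a finite set $X$ of configurations with the following property. If $(w,h)$ is unbiased on every $x\in X$, then some $\tilde h\in\cP_k$ satisfies
\[
h(m)=\tilde h(m)\quad\text{and}\quad w(m)=\frac{1-\tilde h(m)}m\qquad\text{for all }m\in\cQ.
\]
If $k=\infty$, all masses observed under the configurations of $X$ lie in $\cQ$.
\end{lemma}
\begin{proof}
We let $X$ consist of the finitely many configurations used below. Write $H(m)=h(m)+m\,w(m)$. A configuration concentrated on one site gives $H(1)=1$, which settles the trivial case.

Take two sites $u,v$ of a mechanism, and let $\alpha=\pr_u(v\in S)$ and $\beta=\pr_v(u\in S)$. If $p(u)=m$ and $p(v)=1-m$ with $0<m<1$, then the equation at $u$, combined with $H(1)=1$, reads
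\begin{equation}\label{eq:two-sites}
(1-\alpha)\bigl(H(m)-1\bigr)=(1-m)(\alpha-\beta)\,w(1).
\end{equation}
If $k=1$, choose the sites so that $\alpha\ne\beta$, and let $m=1/2$. Adding \eqref{eq:two-sites} to the corresponding equation at $v$ gives $(2-\alpha-\beta)(H(1/2)-1)=0$. So $H(1/2)=1$, and then $w(1)=0$ and $h(1)=1$, as claimed.

If $k\ge2$ and $\cM$ is not trivial, choose the sites so that $\alpha=\beta<1$. Then \eqref{eq:two-sites} forces $H=1$ on any prescribed finite set of rationals in $(0,1]$. For $k=\infty$, we force this on $\cQ$ and let $\tilde h$ interpolate $h$.

Finally, let $2\le k<\infty$. Put $t=1/((k+1)M)$, and force $H=1$ on all multiples of $t$ in $(0,1]$. Some mechanism has a set $D=\{v,u_1,\dots,u_k\}$ of $k+1$ sites on which $u\mapsto\pr_u(D\subseteq S)$ is not constant. Label the sites so that $v$ is a minimizer. The numbers $d_l=\pr_{u_l}(D\subseteq S)-\pr_v(D\subseteq S)$ then have a positive sum.

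Let $z_1,\dots,z_k$ be positive multiples of $t$ with sum less than $1$. Set $p(u_l)=z_l$, and put the remaining mass on $v$. Substituting $h(m)=1-m\,w(m)$ into the equation at $v$ gives
\begin{equation}\label{eq:defect}
\sum_{l=1}^kz_l\Bigl(\E_{u_l}\bigl[\I\{v\in S\}\,w(p(S))\bigr]-\E_v\bigl[\I\{u_l\in S\}\,w(p(S))\bigr]\Bigr)=0.
\end{equation}
Let $\bar w(z)=w(1-z)$, and let $\nabla_z$ denote the forward difference with step $z$. On the event $\{v,u_l\in S\}$, we have $w(p(S))=\bar w\bigl(\sum_{j\ne l}z_j\I\{u_j\notin S\}\bigr)$. Expand this as a multilinear polynomial in the $k-1$ variables $\I\{u_j\in S\}$, $j\ne l$. By $k$-symmetry, all monomials of degree at most $k-2$ cancel in \eqref{eq:defect}. The remaining monomial has coefficient $(-1)^{k-1}\bigl(\prod_{j\ne l}\nabla_{z_j}\bigr)\bar w(0)$, and its two expectations differ by $d_l$. Define the symmetric function
\[
G(z_1,\dots,z_{k-1})=\frac{\nabla_{z_1}\cdots\nabla_{z_{k-1}}\bar w(0)}{z_1\cdots z_{k-1}}.
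\]
Dividing \eqref{eq:defect} by $z_1\cdots z_k$ gives $\sum_ld_l\,G(z_{-l})=0$, where $z_{-l}$ omits the $l$-th entry. Sum this identity over all permutations of $(z_1,\dots,z_k)$. Since $\sum_ld_l>0$, we obtain
\begin{equation}\label{eq:sym}
\sum_{l=1}^kG(z_{-l})=0.
\end{equation}
We claim that $G(z_1,\dots,z_n,t,\dots,t)=0$ whenever $0\le n\le k-1$ and $z_1,\dots,z_n$ are positive multiples of $1/M$ with sum less than $1$. Apply \eqref{eq:sym} to $z_1,\dots,z_n$ followed by $k-n$ copies of $t$, which is allowed because $kt<1/M$. The terms that omit one of $z_1,\dots,z_n$ vanish by induction on $n$. The other $k-n$ terms all equal the value in question, and the claim follows.

Now take $n=k-1$, $z_1=j/M$, and $z_2=\dots=z_{k-1}=1/M$. We find that $\nabla_{1/M}^{k-2}\bar w(j/M)=\nabla_{1/M}^{k-2}\bar w(0)$ whenever $j\ge1$ and $j+k-2<M$. So the sequence $\bar w(0),\bar w(1/M),\dots,\bar w(1-1/M)$ has constant differences of order $k-2$. Hence $w$ agrees on $\cQ$ with a polynomial $\tilde w$ of degree at most $k-2$, and we set $\tilde h(m)=1-m\,\tilde w(m)$.
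\end{proof}

\begin{theorem}\label{thm:instance}
For every feedback model $\cM$, every $N\ge2$, and all $T$ beyond a threshold depending on $\cM$ and $N$,
\[
\sqrt{\kappa_NT}\lesssim R_T^*(\cM)\lesssim\sqrt{\kappa_NT}\,\ln N.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:instance-upper}, applied to any $h$ with $A(h)+NB(h)\le2\kappa_N$. For the lower bound, define for each configuration $x=(\mu,p)$ the convex function
\[
J_x(h)=\E_p\Bigl[\frac{(1-h(p(S)))^2}{p(S)}+N\,h(p(S))^2\Bigr],\qquad h\in\cP_k.
\]
It is continuous in $p$, so rational distributions suffice to show that $\sup_xJ_x(h)\ge\max\{A(h),NB(h)\}\ge\kappa_N/2$. We first find a finitely supported distribution $\pi_0$ such that
\begin{equation}\label{eq:prior}
\E_{x\sim\pi_0}J_x(h)\ge\kappa_N/3\qquad\text{for all }h\in\cP_k.
\end{equation}
If $k=1$, then $\cP_k=\{1\}$, and we take a configuration concentrated on one site.

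If $k=\infty$, note that $(1-z)^2/m+Nz^2$ has minimum $N/(1+Nm)$ over $z$. This minimum is approached, uniformly in $m$, by $z=1-m\,\tilde w(m)$ for polynomials $\tilde w$ that approximate $N/(1+Nm)$ on $[0,1]$. Hence $\sup_x\E_p[N/(1+Np(S))]\ge\kappa_N/2$, and a single configuration satisfies \eqref{eq:prior}.

If $2\le k<\infty$, the closed sets $\{h\in\cP_k:J_x(h)\le\kappa_N/3\}$ have empty intersection. A two-site configuration with $\alpha<1$, as in \eqref{eq:two-sites}, has $J_x(h)\ge N(1-\alpha)\,m\,h(m)^2$. So the intersection over $k$ such configurations, with distinct values of $m$, is compact. Consequently, finitely many of the sets already have empty intersection. Sion's (1958) minimax theorem, applied to the simplex over these configurations and the convex set $\cP_k$, gives \eqref{eq:prior}.

Let $M$ be the least common denominator of the masses observed under $\pi_0$, and take $X$ from Lemma~\ref{lem:rigid}. Let $\pi$ be the even mixture of $\pi_0$ and the uniform distribution on $X$. Consider pairs $(w,h)$ of functions on the finite support of $m$ under $\pi$, with squared norm $\E[m\,w(m)^2+N\,h(m)^2]$. The pair $(0,1)$ is unbiased on every configuration. Let $(w,h)$ have the least norm among the pairs that are unbiased on the support of $\pi$, and let $\kappa$ be its squared norm. By Lemma~\ref{lem:rigid} and \eqref{eq:prior}, $\kappa\ge\kappa_N/6$.

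The least-norm solution of a linear system lies in the range of the adjoint. By \eqref{eq:adjoint}, there is therefore a function $f$ with $\fside=w$ and $\fself=Nh$. For this $f$, the quantities in Lemma~\ref{lem:config} satisfy $a+b/N=\kappa$. They also satisfy $g=\kappa$, by \eqref{eq:adjoint} and $\Gamma(w,h)=1$. Rescaling $f$ so that $|f|\le1$ leaves the ratio $g/\sqrt{a+b/N}=\sqrt\kappa$ unchanged. For large $T$, \eqref{eq:plant-simple} thus gives $R_T^*(\cM)\ge\sqrt{\kappa T}/250$.
\end{proof}

With many experts, the logarithmic gap disappears.

\begin{theorem}\label{thm:dichotomy}
Let $\cM$ be a feedback model of order $k$.
\begin{enumerate}
\item If $k<\infty$, then $\gamma=\inf_{h\in\cP_k}B(h)$ is positive. For all sufficiently large $N$, and all $T$ beyond a threshold depending on $\cM$ and $N$,
\[
R_T^*(\cM)\asymp\sqrt{\gamma NT}.
\]
\item If $k=\infty$ and $C=\sup_{\mu\in\cM}C(\mu)<\infty$, then
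\[
\lim_{N\to\infty}\liminf_{T\to\infty}\frac{R_T^*(\cM)}{\sqrt{T\ln N}}=\lim_{N\to\infty}\limsup_{T\to\infty}\frac{R_T^*(\cM)}{\sqrt{T\ln N}}=\sqrt{\frac C2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $k=1$, then $\gamma=1$. If $2\le k<\infty$, two sites with $\alpha<1$ show that $B(h)\ge(1-\alpha)\sup_{0<m<1}m\,h(m)^2$. The right side is a squared norm on the polynomials of degree less than $k$. Since $\cP_k$ is closed and does not contain zero, $\gamma>0$. The lower bound follows from Theorem~\ref{thm:instance}, because $\kappa_N\ge\gamma N$. For the upper bound, apply \eqref{eq:instance-upper} to a fixed $h$ with $B(h)\le2\gamma$, and take $N$ so large that $A(h)\ln^2N\le\gamma N$.

In the second case, the upper bound is \eqref{eq:sharp-upper}. For the lower bound, fix $\eta\in(0,1)$ and $\mu\in\cM$. Let $x$ be the configuration that is uniform on the sites of $\mu$, let $M$ be the least common denominator of its observed masses, and take $X$ from Lemma~\ref{lem:rigid}. Let $\pi$ give probability $1-\eta$ to $x$ and spread the rest uniformly over $X$. Then $m\in\cQ$ always, and $\E[1/m]\ge(1-\eta)C(\mu)$ by \eqref{eq:car}.

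By Lemma~\ref{lem:exchange}, the pair $(1/m,0)$ is unbiased on every configuration. By Lemma~\ref{lem:rigid}, it is the only pair with $h=0$ that is unbiased on the support of $\pi$. So $w\mapsto\Gamma(w,0)$ is injective, and its adjoint $f\mapsto\fside$ is onto. Choose $f$ with $\fside(m)=1/m$. Then $a=\E[1/m]$, and also $g=\E[1/m]$ by \eqref{eq:adjoint}. Rescale $f$ so that $|f|\le1$, which preserves $g^2/a=\E[1/m]$. None of $g,a,b$ depends on $N$.

For $\delta\in(0,1)$, apply \eqref{eq:plant} with $s=1+\delta$ and $\epsilon^2=2(1-\delta)\ln N/(T(a+\delta b))$. This gives
\[
\liminf_{T\to\infty}\frac{R_T^*(\cM)}{\sqrt{T\ln N}}\ge\frac{g\,(1-\delta)^{3/2}}{\sqrt{2(a+\delta b)}}\Bigl(1-\bigl(\delta N^{\delta^2}\bigr)^{-\delta/(1+\delta)}\Bigr).
\]
As $N\to\infty$ and then $\delta\to0$, the right side tends to $g/\sqrt{2a}\ge\sqrt{(1-\eta)C(\mu)/2}$. Since $\eta$ and $\mu$ were arbitrary, the proof is complete.
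\end{proof}

Two examples show that seeing many losses is not enough. First, take two sites that observe each other with probabilities $0.99$ and $0.999$. In every round the learner sees all $N$ losses with probability at least $0.99$. Yet the model has order one, and its long-run regret is of order $\sqrt{NT}$. If the two probabilities are made equal, the regret drops to order $\sqrt{T\ln N}$.

Second, take $K$ sites, each of which observes either all sites or only itself, with equal probability. This model is fully symmetric and has width $(K+1)/2$. With many experts, its regret is therefore of order $\sqrt{KT\ln N}$, although full information arrives in half of the rounds on average.

\section{Conclusion}\label{sec:conc}

Restricted expert advice can be exploited without seeing the graph because its feedback is fully symmetric. For models of bounded width, this property is also necessary for the regret to grow more slowly than $\sqrt N$. Partial symmetry gives a partial benefit, which Theorem~\ref{thm:minimax} quantifies up to constants.

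Some questions remain. Theorem~\ref{thm:instance} leaves a factor $\ln N$ at a fixed number of experts, and it applies only beyond a model-dependent horizon. Our algorithms are given the order $k$. Our results concern expected regret against an oblivious environment, with the chosen expert always observed. It would also be interesting to know how the classification changes when the learner sees the edges among the experts it observes.

\appendix
\section{Auxiliary Results}

The following is a standard local-norm bound for FTRL, stated in the form used above.

\begin{lemma}\label{lem:ftrl}
Let $\Psi(p)=\sum_i\varphi(p(i))$ up to an additive constant, where $\varphi$ is a nonzero combination, with nonnegative coefficients, of the functions $z\ln z$, $-z^q$ for $q\in(0,1)$, and $-\ln z$. Let $\beta\ge0$ be the coefficient of $-\ln z$. Then, for all vectors $\hy_1,\dots,\hy_n$ and all $p\in\Delta_V$, FTRL with regularizer $\Psi$ satisfies
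\[
\sum_{t=1}^n\langle p_t-p,\hy_t\rangle\le\Psi(p)-\Psi(p_1)+\sum_{t=1}^n\sigma_t.
\]
Moreover, if $\theta\in[0,1)$ and $p_t(i)\hy_t(i)\ge-\theta\beta$ for all $i$, then
\[
\sigma_t\le\frac1{2(1-\theta)^2}\sum_{i\in V}\frac{\hy_t(i)^2}{\varphi''(p_t(i))}.
\]
\end{lemma}
\begin{proof}
Let $\Phi_t(p)=\Psi(p)+\sum_{s<t}\langle p,\hy_s\rangle$. Since $\varphi'(z)\to-\infty$ as $z\to0$, the minimizer $p_t$ has full support. Hence $\Phi_t(p)=\Phi_t(p_t)+D_\Psi(p,p_t)$ on $\Delta_V$, and so $\min\Phi_{t+1}=\min\Phi_t+\langle p_t,\hy_t\rangle-\sigma_t$. Summing over $t$ and using $\min\Phi_{n+1}\le\Phi_{n+1}(p)$ proves the first claim.

For the second claim, we drop the constraint that the coordinates sum to one and treat each coordinate separately. Write $x=p_t(i)$ and $y=\hy_t(i)$. For $z\ge x/(1-\theta)$, the derivative of $z\mapsto(x-z)y-D_\varphi(z,x)$ is at most $\theta\beta/x-\beta(1/x-1/z)\le0$. So it suffices to consider $z\le x/(1-\theta)$. In that range $\varphi''(z)\ge(1-\theta)^2\varphi''(x)$, because $\varphi''$ is a nonnegative combination of powers of $z$ with exponents in $[-2,-1]$. Therefore
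\[
(x-z)y-D_\varphi(z,x)\le(x-z)y-\tfrac12(1-\theta)^2\varphi''(x)(x-z)^2\le\frac{y^2}{2(1-\theta)^2\varphi''(x)}.\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small
Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., \& Shamir, O. (2017). Nonstochastic multi-armed bandits with graph-structured feedback. \emph{SIAM Journal on Computing}, 46(6).

Audibert, J.-Y., \& Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In \emph{COLT}.

Auer, P., Cesa-Bianchi, N., Freund, Y., \& Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1).

Bubeck, S., Cohen, M. B., \& Li, Y. (2018). Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}.

Cesa-Bianchi, N., Eldowa, K., Esposito, E., \& Olkhovskaya, J. (2024). Improved regret bounds for bandits with expert advice. arXiv:2406.16802.

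Chase, Z., Ito, S., \& Mehalel, I. (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

Chen, H., He, Y., \& Zhang, C. (2024). On interpolating experts and multi-armed bandits. In \emph{ICML}.

Cohen, A., Hazan, T., \& Koren, T. (2016). Online learning with feedback graphs without the graphs. In \emph{ICML}.

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., \& Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.

Eldowa, K., Esposito, E., Cesari, T., \& Cesa-Bianchi, N. (2023). On the minimax regret for online learning with feedback graphs. In \emph{NeurIPS}.

Esposito, E., Fusco, F., van der Hoeven, D., \& Cesa-Bianchi, N. (2022). Learning on the edge: Online learning with stochastic feedback graphs. In \emph{NeurIPS}.

Gr\"unwald, P. D., \& Halpern, J. Y. (2003). Updating probabilities. \emph{Journal of Artificial Intelligence Research}, 19.

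Heitjan, D. F., \& Rubin, D. B. (1991). Ignorability and coarse data. \emph{Annals of Statistics}, 19(4).

Ito, S. (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In \emph{NeurIPS}.

Kale, S. (2014). Multiarmed bandits with limited expert advice. In \emph{COLT}.

Koc\'ak, T., \& Carpentier, A. (2023). Online learning with feedback graphs: The true shape of regret. In \emph{ICML}.

Koc\'ak, T., Neu, G., \& Valko, M. (2016). Online learning with Erd\H{o}s--R\'enyi side-observation graphs. In \emph{UAI}. Also arXiv:2604.25271.

Linial, N., \& Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4).

Mannor, S., \& Shamir, O. (2011). From bandits to experts: On the value of side-observations. In \emph{NeurIPS}.

Neu, G., \& Bart\'ok, G. (2013). An efficient algorithm for learning with semi-bandit feedback. In \emph{ALT}.

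Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1).

Wu, Y., \& Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47(2).
\endgroup

\end{document}
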